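# Learned Optimizers Attain the Near-Optimal Rate Õ(log N / T³) on Mixtures of N Smooth Convex Training Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meta-learned optimizers are meant to outperform classical methods by drawing on related tasks. We determine how large this advantage is when the new loss is an unknown mixture of $N$ known training losses and only first-order queries to the new loss are counted. For smooth convex losses, we give an optimizer whose steps are convex programs and whose error after $T$ queries is $\tilde O(\log N/T^3)$ in every dimension, compared with the classical optimum $\Theta(1/T^2)$. The same factor $\log N/T$ is gained for Hölder continuous gradients. The gain persists if the curvature of the new loss matches a mixture only up to a known constant factor. For exact mixtures of smooth nonconvex losses that are bounded below, the squared gradient norm improves by the factor $\sqrt{\log N/T}$. When $N$ is at least a fixed polynomial in $T$ and the dimension is large, these rates are optimal up to powers of $\log T$, even among randomized algorithms.

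## I. Introduction

The worst-case limits of first-order optimization are well understood. For a convex loss with $L$-Lipschitz gradient and a minimizer within distance $R$, the best dimension-free error after $T$ queries is of order $LR^2/T^2$ [3]–[5]. Learning to optimize seeks to pass such limits by using experience from earlier tasks [2].

Gautam, Pfrommer and Sojoudi [1] proposed making each update the solution of a differentiable convex optimization (DCO) problem. They proved that such an optimizer learns to solve shifted least-squares tasks in one step, and they anticipated stronger convergence results. Their tasks share a single constant Hessian. It remained open what experience is worth when the losses are not quadratic and their curvature changes from task to task.

We answer this question for mixtures of training tasks. Mixtures arise when a new population combines known populations in unknown proportions, or when known costs receive unknown weights. We do not try to recover the weights, since $N$ may far exceed $T$ and a gradient may reveal very little about them.

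### A. Contributions

We show that training tasks multiply the optimal black-box rate by the factors below, up to powers of $\log T$.

| Training losses | Error measure | Black-box rate | Factor |
|---|---|---|---|
| Convex, smooth | optimality gap | $LR^2/T^2$ | $\min\{1,\ln N/T\}$ |
| Convex, $\nu$-Hölder gradient, $0<\nu\le1$ | optimality gap | $LR^{1+\nu}/T^{(1+3\nu)/2}$ | $\min\{1,\ln N/T\}$ |
| Smooth, bounded below | squared gradient norm | $L\Delta/T$ | $\min\{1,\sqrt{\ln N/T}\}$ |

Here $L$ is a common constant for the training losses and $\Delta$ bounds the initial gap. Computation on the training losses is not charged. The upper bounds (Theorems 1 and 3) hold for every $N\ge2$ and every dimension. The lower bounds (Theorems 2 and 4) require $N$ and the dimension to be at least polynomial in $T$.

The main result is the convex upper bound. It tolerates both multiplicative and additive misspecification of known size. For smooth $\mu$-strongly convex mixtures, it replaces the classical dependence $\sqrt{\kappa}$ on $\kappa=L/\mu$ by $(\kappa\log N)^{1/3}$.

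### B. Related Works

*1) Guarantees for learned optimizers:* The works [7], [8] certify the performance of a trained optimizer on new samples, and [9] learns a mirror map from data. Our question is instead which convergence exponent is achievable.

*2) Known and learned curvature:* With one known function similar to the objective, convergence depends on the degree of similarity [10]–[12]. We adopt the form of update used there, but no single training loss need resemble our objective. Jiang and Mokhtari [13] learn a Hessian approximation online inside an accelerated method and obtain the rate $\tilde O(\sqrt p/T^{5/2})$ in dimension $p$. This is the closest algorithmic precedent.

The closest precedent for our assumption is due to Jambulapati et al. [14]. If a matrix is within a constant factor of a nonnegative combination of known positive semidefinite matrices, they find a comparable combination with polylogarithmically many matrix-vector products. This solves the quadratic case. Theorem 2 shows that no such query bound holds for general smooth convex losses.

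The method of [15] matches the best accelerated rate among several candidate geometries. A rate $\tilde O(1/T^3)$ appears in [16] for optimization over an $\ell_1$ ball, whereas we bound only the Euclidean distance to the solution.

*3) Techniques:* We use relative smoothness [17], [18], Winnow and multiplicative weights [20], [24], the accelerated proximal scheme of Monteiro and Svaiter [21], and recursive regularization [22]. Balancing progress against weight corrections to obtain a cube root is familiar from [23]. The lower bounds adapt the chain constructions of [3], [5], [6] so that all hard instances lie in the convex hull of few functions.

### C. Notation

The norm $\|\cdot\|$ is Euclidean, $[N]=\{1,\dots,N\}$, and $H=1+\ln N$. The Bregman divergence of a differentiable function $f$ at $(y,x)$ is $f(y)-f(x)-\langle\nabla f(x),y-x\rangle$. We denote it by $D_i$ for the training loss $l_i$ and by $D$ for the target loss $l$. For $u\in\mathbb R^N$, let $l_u=\sum_iu_il_i$ and $D_u=\sum_iu_iD_i$. A *mixture* is a function $l_w$ with $w$ a probability vector. Finally,
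$$Q(y,x)=\tfrac12\|y-x\|^2,\qquad S(y,x)=L\|y-x\|^{1+\nu}.$$

## II. Background

Gradient descent minimizes a linear model plus a multiple of $Q$. More generally, let $B$ be the divergence of a differentiable strongly convex function, let $\beta>0$, and set
$$x^+=\arg\min_v\{\langle g,v\rangle+\beta B(v,x)\}.$$
This objective has divergence $\beta B$ and zero gradient at $x^+$. Hence, for every $v$,
$$\langle g,x^+\rangle+\beta B(x^+,x)=\langle g,v\rangle+\beta B(v,x)-\beta B(v,x^+).\tag{1}$$

Such steps converge linearly when $B$ is within a constant factor of the divergence of the loss [17], [18]. Two difficulties arise when $B$ must be learned. Bregman steps cannot be accelerated in general [19]. Moreover, their analysis compares divergences at the unknown minimizer, where the comparison cannot be tested. We will place the steps inside a Euclidean accelerated method and compare divergences only at points already queried.

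## III. Meta-Optimization Framework

The optimizer knows training losses $l_1,\dots,l_N:\mathbb R^p\to\mathbb R$. A query at $x$ returns the value $l(x)$ and gradient $\nabla l(x)$ of the target loss. We count these queries, and we assume that convex programs built from the training losses are solved exactly.

Until Section V-C, the training losses are convex and differentiable, with
$$\|\nabla l_i(y)-\nabla l_i(x)\|\le L\|y-x\|^\nu.\tag{2}$$
The smooth case is $\nu=1$. Integrating (2) gives $0\le D_i\le S$.

**Definition 1.** Let $K\ge1$ and $\eta\ge0$. A convex differentiable target is *$(K,\eta)$-covered* if there is $w\ge0$ with $\|w\|_1\le1$ such that, at every pair of points,
$$D\le K(D_w+\eta S),\qquad D_w\le K(D+\eta S).\tag{3}$$

The optimizer is given $L,\nu,K,\eta$, but not $w$.

*Remark 1.* Condition (3) includes the following cases.

- A mixture plus any unknown affine function is $(1,0)$-covered. The shifted least-squares tasks of [1] differ by affine functions, so any one of them covers all the others.
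- The loss $(1-\eta)l_w+\eta f$ is $(1,\eta)$-covered if $l_w$ is a mixture, $\eta\le1$, and $f$ is any unknown convex function satisfying (2).
- For $C^2$ losses, $K^{-1}\nabla^2l_w\preceq\nabla^2l\preceq K\nabla^2l_w$ for a mixture $l_w$ implies $(K,0)$-coverage.

## IV. A Differentiable Convex Optimizer for Mixtures

Our optimizer, DCO Mixture, uses $D_u$ as its proximity term. Meta-training consists of storing the training losses. The weights $u$ are then adapted on the target task.

Fix an integer $k\ge1$ and a bound $R>0$ on the distance from the initial point to a minimizer. Set
$$\rho=\eta+H/k,\qquad\beta=3K,\qquad\tau=1/(3\beta^2).$$
Let $n$ be the smallest positive integer with
$$e^{\tau n}\ge80kn^2,\qquad(1+\tau)^{\nu n}\ge2k.\tag{4}$$
Then $n\ge1/\tau\ge27$ and $n=O(\nu^{-1}K^2\log(2Kk))$. Define
$$r_0=\frac{R}{6n^2k^{3/2}},\qquad\delta=2\rho Lr_0^{\nu-1},\qquad\delta_t=\delta(1+\tau)^{\max\{t-n,0\}}.$$
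Put $\alpha_0=\delta$ and $\alpha_t=\delta_t-\delta_{t-1}$ for $t\ge1$.

*1) Inner loop:* A *round* centered at $z$ starts from $x_0=z$. For $t=0,\dots,2n$, it sets
$$F_t(x)=l(x)+\sum_{s=0}^t\alpha_sQ(x,x_s),\qquad B_t=D_u+\delta_tQ,$$
$$x_{t+1}=\arg\min_x\{\langle\nabla F_t(x_t),x\rangle+\beta B_t(x,x_t)\}.\tag{5}$$
It queries the target at the $2n+2$ points $x_0,\dots,x_{2n+1}$.

*2) Curvature test:* The round *passes* if
$$D\le2K(D_u+\rho S)\quad\text{and}\quad D_u\le2K(D+\rho S)\tag{6}$$
hold at all pairs $(x_{t+1},x_t)$ and $(x_{2n+1},x_t)$ with $0\le t\le2n$. The test needs no further queries.

*3) Correction:* If the round fails, choose one violating pair. Its points are distinct, so $a_i=D_i/S\in[0,1]$ is defined there. For every $i$, set
$$u_i\leftarrow\begin{cases}u_i(1+a_i)&\text{if the first inequality of (6) fails},\\ u_i(1-a_i/2)&\text{otherwise}.\end{cases}\tag{7}$$

**Algorithm 1: DCO Mixture**

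1. Initialize $u=(1/N,\dots,1/N)$ and $v^{(0)}=\theta^{(0)}$.
2. For $j=1,\dots,k$:
   - Set $z^{(j)}=\big((j-1)\theta^{(j-1)}+2v^{(j-1)}\big)/(j+1)$.
   - Run rounds centered at $z^{(j)}$ until one passes, applying (7) after each failure.
   - Let $\theta^{(j)}$ be the point $x_{2n}$ of the passing round.
   - Set $v^{(j)}=v^{(j-1)}-\frac{j}{2\delta}\nabla l(\theta^{(j)})$.
3. Return $\theta^{(k)}$.

*Remark 2.* For $\nu=1$ the algorithm does not use $R$. In that case the bound $\|u\|_1\le4k\rho$ proved below shows that (5) has condition number at most $2k+1$.

## V. Theory

### A. Convergence on Convex Tasks

**Theorem 1.** *Let the training losses be convex and satisfy (2) with $0<\nu\le1$. Let $l$ be $(K,\eta)$-covered, with a minimizer $\theta^*$ satisfying $\|\theta^{(0)}-\theta^*\|\le R$. Then Algorithm 1 makes at most $10k(n+1)$ queries, and*
$$l(\theta^{(k)})-l(\theta^*)\le6(6n^2)^{1-\nu}\Big(\eta+\frac Hk\Big)\frac{LR^{1+\nu}}{k^{(1+3\nu)/2}}.$$
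*In particular, for $\nu=1$ and $\eta=0$, it reaches error $6HLR^2/k^3$ with $O(K^2k\log(2Kk))$ queries.*

*Proof.* We show that few rounds fail, that a passing round yields an approximate proximal point, and that these points give acceleration.

**Step 1: Few rounds fail.** Take $w$ from (3) and define
$$\Phi(u)=\sum_i\Big(w_i\ln\frac{w_i}{u_i}-w_i+u_i\Big)\ge0.$$
Initially $\Phi\le H$.

Suppose the first inequality of (6) fails. By (3) and $\eta\le\rho$, we have $\langle w,a\rangle>2\langle u,a\rangle+\rho$. Since $\ln(1+a_i)\ge a_i\ln2$, the change in $\Phi$ is at most
$$\langle u,a\rangle-(\ln2)\langle w,a\rangle\le-\rho\ln2.$$
Suppose instead that the second inequality fails. Then $\langle u,a\rangle>2K(D/S+\rho)\ge2\max\{\langle w,a\rangle,\rho\}$. Since $-\ln(1-a_i/2)\le a_i\ln2$, the change is at most
$$-\tfrac12\langle u,a\rangle+(\ln2)\langle w,a\rangle\le-\tfrac{1-\ln2}{2}\langle u,a\rangle\le-\rho/4.$$
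Thus at most $4H/\rho\le4k$ rounds fail. There are at most $5k$ rounds in total, which gives the query bound.

Moreover, $w_i\ln(w_i/u_i)\ge-u_i/e$ implies $(1-1/e)\|u\|_1-1\le\Phi\le H$. Throughout the run, therefore,
$$\|u\|_1\le4H\le4k\rho.\tag{8}$$

**Step 2: A passing round gives an approximate proximal point.** Write $m=2n$, $x=x_m$, $y=x_{m+1}$ and $\zeta=\delta R/k^{3/2}$. We claim that
$$\|\nabla l(x)+\delta(x-z)\|\le\tfrac\delta2\|x-z\|+\zeta.\tag{9}$$

Let $\xi=\delta r_0$ and $e_t=\xi^2/\delta_t$. For two points at distance $r$,
$$\rho S=\tfrac\delta2r_0^{1-\nu}r^{1+\nu}\le\max\{\delta r^2/2,\ \xi r/2\}\le\delta_tQ+e_t.\tag{10}$$
The divergence of $F_t$ is $E_t=D+\delta_tQ$. By (6) and (10), every tested pair satisfies
$$E_t\le\beta(B_t+e_t),\qquad B_t\le\beta(E_t+e_t).\tag{11}$$
Apply the first inequality at $(x_{t+1},x_t)$ and use (1). For every $v$, this gives
$$F_t(x_{t+1})\le F_t(v)-E_t(v,x_t)+\beta B_t(v,x_t)-\beta B_t(v,x_{t+1})+\beta e_t.\tag{12}$$

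Taking $v=x_t$ shows that $F_t(x_{t+1})\le F_t(x_t)+\beta e_t$. We also have $F_{t+1}(x_{t+1})=F_t(x_{t+1})$, and $e_t$ is nonincreasing. Chaining these relations yields
$$F_t(y)\le F_m(y)\le F_t(x_{t+1})+\beta me_t.$$
This allows the last iterate $y$ to take the place of the unknown minimizer. Set $v=y$ in (12) and use the second inequality of (11) at $(y,x_t)$:
$$B_t(y,x_{t+1})\le(1-\beta^{-2})B_t(y,x_t)+(m+2)e_t.$$

Let $V_t=\delta_tB_t(y,x_t)$. We have $\delta_{t+1}B_{t+1}\le(1+\tau)^2\delta_tB_t$ and $(1+\tau)^2(1-3\tau)\le1-\tau$. Hence, for $t<m$,
$$V_{t+1}\le(1-\tau)V_t+2(m+2)\xi^2.$$
By (8) and (10), $V_0\le5k(\delta^2Q(y,z)+\xi^2)$. For $n\le t\le m$, it follows from (4) and $n\ge1/\tau\ge27$ that
$$\delta_t^2\|y-x_t\|^2\le2V_t\le2e^{-\tau n}V_0+\frac{4(m+2)\xi^2}{\tau}\le\frac{\delta^2\|y-z\|^2}{16n^2}+9n^2\xi^2.$$
Consequently,
$$\delta_t\|y-x_t\|\le P:=\frac{\delta\|y-z\|}{4n}+3n\xi\qquad(n\le t\le m).\tag{13}$$

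We now bound the residual in (9), which equals
$$\nabla F_m(x)-\sum_{s=n+1}^m\alpha_s(x-x_s).$$
In the sum, $\alpha_s\le\tau\delta_s$, and (13) gives $\|x-x_s\|\le2P/\delta_s$. The sum therefore has norm at most $2\tau nP$. The optimality condition of (5) gives
$$\nabla F_m(x)=\beta\big(\nabla l_u(x)-\nabla l_u(y)+\delta_m(x-y)\big).$$
With $r=\|x-y\|$, equations (2), (8), (4) and (13) imply
$$\|\nabla l_u(x)-\nabla l_u(y)\|\le4k\rho Lr^\nu=2k(\delta/\delta_m)^\nu\,\xi^{1-\nu}(\delta_mr)^\nu\le P.\tag{14}$$
The residual thus has norm at most $(2\beta+2\tau n)P\le nP$.

Finally, (13) gives $\delta\|y-z\|\le\delta\|x-z\|+P$. Substituting this into the definition of $P$ gives $P\le\delta\|x-z\|/(2n)+6n\xi$. Since $6n^2\xi=\zeta$, claim (9) follows.

**Step 3: Acceleration.** Let $g=\nabla l(\theta^{(j)})$. Squaring (9) gives
$$\|g+\delta(\theta^{(j)}-z^{(j)})\|^2\le\delta^2\|\theta^{(j)}-z^{(j)}\|^2+2\zeta^2,$$
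and so
$$\langle g,\theta^{(j)}-z^{(j)}\rangle+\frac{\|g\|^2}{2\delta}\le\frac{\zeta^2}\delta.\tag{15}$$
Put $A_j=j(j+1)/(4\delta)$ and $c_j=A_j-A_{j-1}=j/(2\delta)$. Then $c_j^2\le A_j/\delta$ and $A_jz^{(j)}=A_{j-1}\theta^{(j-1)}+c_jv^{(j-1)}$. Define
$$W_j=A_j\big(l(\theta^{(j)})-l(\theta^*)\big)+\tfrac12\|v^{(j)}-\theta^*\|^2.$$
Convexity and (15) give
$$\begin{aligned}W_j-W_{j-1}&\le A_{j-1}\langle g,\theta^{(j)}-\theta^{(j-1)}\rangle+c_j\langle g,\theta^{(j)}-v^{(j-1)}\rangle+\tfrac12c_j^2\|g\|^2\\&=A_j\langle g,\theta^{(j)}-z^{(j)}\rangle+\tfrac12c_j^2\|g\|^2\le A_j\zeta^2/\delta.\end{aligned}$$
Summing over $j$ yields
$$l(\theta^{(k)})-l(\theta^*)\le\frac{R^2}{2A_k}+\frac{k\zeta^2}\delta\le\frac{3\delta R^2}{k^2}.$$
Substituting $\delta$ and $r_0$ completes the proof. ∎

Nonnegativity of the divergences is what limits Step 1 to $O(H/\rho)$ corrections. The learned curvature is then correct only up to a constant factor and an additive tolerance. Step 2 absorbs that factor at logarithmic cost.

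**Corollary 1.** *In the setting of Theorem 1, let $\nu=1$, let $l$ be $\mu$-strongly convex with $\mu$ known, and put $\kappa=L/\mu$. Let $k=\lceil(48\kappa H)^{1/3}+(48\kappa\eta)^{1/2}\rceil$. Restarting Algorithm 1 reduces the gap by a factor $\epsilon\in(0,1)$ within $O(K^2k\log(2Kk)\log(2/\epsilon))$ queries.*

*Proof.* We may take $R^2$ to be $2/\mu$ times the current gap. One run then multiplies the gap by at most $12\kappa(\eta/k^2+H/k^3)\le1/2$. ∎

*Remark 3.* Theorem 1 extends to $\nu=0$, which covers Lipschitz losses, provided the training gradients are also $\Lambda$-Lipschitz for some known $\Lambda$. Replace the second condition of (4) by $(1+\tau)^n\ge\Lambda R/L$. That condition is used only in (14). Since now $\delta\ge4k\rho L/R$, the left side of (14) is at most $4k\rho\Lambda r\le\delta_mr\le P$. For mixtures, the query count to reach error $\epsilon$ falls from order $(LR/\epsilon)^2$ to $\tilde O((HLR/\epsilon)^{2/3})$, with $\Lambda$ entering only through logarithms.

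### B. Optimality on Convex Tasks

**Theorem 2.** *Let $0\le\nu\le1$, $L,R>0$, $T\ge1$ and $N\ge(17T)^9$. In a dimension $p=O(T^5)$, there are $N$ convex training losses satisfying (2) with the following property. For every randomized algorithm making $T$ queries, some mixture $l$ has a minimizer of norm at most $R$, and the output $\hat\theta$ satisfies*
$$\mathbb E\,l(\hat\theta)-\min l\ge\frac{LR^{1+\nu}}{3000\,T^{(1+3\nu)/2}}\min\Big\{1,\frac{\ln N}{18T\ln(17T)}\Big\}.$$

*Proof.* We hide a chain of coordinates and let each training loss contain one segment of it.

**Step 1: Construction.** Set
$$b=\min\Big\{T,\Big\lfloor\frac{\ln N}{9\ln(17T)}\Big\rfloor\Big\},\quad h=b\Big\lceil\frac{T+1}b\Big\rceil,\quad\gamma=\frac R{12h^{3/2}},\quad q=4608h^4.$$
Then $T+1\le h\le2T$ and $q\le(17T)^4$. Index the coordinates by $[h]\times[q]$. For $c\in[q]^h$, let $X_t(x)=x_{t,c_t}$ for $t\in[h]$, and let $X_0=R/\sqrt h=12\gamma h$. For $s\in\{0,b,\dots,h-b\}$, define
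$$G_s(x)=\max\Big\{0,\ 3\|x\|-3R,\ \max_{i\in[b]}\big(X_s(x)-X_{s+i}(x)-4\gamma i\big)\Big\}.$$
This function is convex and $3$-Lipschitz. Its Moreau envelope
$$\tilde G_s(x)=\min_y\Big\{G_s(y)+\frac3{2\gamma}\|y-x\|^2\Big\}$$
is convex and nonnegative, and $G_s-3\gamma/2\le\tilde G_s\le G_s$. The minimizing $y$ lies within distance $\gamma$ of $x$, and $\nabla\tilde G_s(x)=3(x-y)/\gamma$. Gradients at points a distance $r$ apart differ by at most $\min\{6,3r/\gamma\}\le6(r/\gamma)^\nu$.

Take as training losses all the functions $(L\gamma^\nu/6)\tilde G_s$, over all $s$ and $c$. They satisfy (2). Each depends on at most $b+1$ entries of $c$, so their number is at most $hq^{b+1}\le(17T)^{9b}\le N$. Add copies to reach $N$.

Draw $c$ uniformly, and let $l$ be the average of its $h/b$ losses. Consider the point with $X_t=X_0$ for all $t$ and all other coordinates zero. It has norm $R$ and loss $0$, so it is a minimizer.

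**Step 2: Each query reveals one link.** Call $x$ *$j$-blind* if $\|x\|\ge4R$, or if $|X_t(x)|\le\gamma$ for all $t\ge j$. Let $G_s^j$ be $G_s$ with the terms having $s+i>j$ deleted. It depends only on $c_1,\dots,c_j$.

We claim that $G_s(y)=G_s^j(y)$ whenever $y$ is within distance $\gamma$ of a $j$-blind point. If $\|y\|\ge3R$, each deleted term is at most $2\|y\|\le3\|y\|-3R$. Otherwise $|X_t(y)|\le2\gamma$ for all $t\ge j$. Then a deleted term is nonpositive if $s\ge j$, and it is at most the retained term with index $j-s$ if $s<j$. This proves the claim. The envelopes of $G_s$ and $G_s^j$ therefore have the same value and gradient at every $j$-blind point.

Simulate the algorithm, answering query $j$ using $G_s^j$ in place of $G_s$. Regard its output as point number $T+1$. Point $j$ of the simulation is independent of $c_j,\dots,c_h$. If its norm is below $4R$, at most $16R^2/\gamma^2$ of its coordinates exceed $\gamma$ in magnitude. It thus fails to be $j$-blind with probability at most $16R^2/(\gamma^2q)=1/(2h)$.

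With probability at least $1/2$, point $j$ is $j$-blind for every $j\le T+1$. On this event, the simulation agrees with the real run by induction.

**Step 3: The output is suboptimal.** On this event, either $\|\hat\theta\|\ge4R$ or $X_h(\hat\theta)\le\gamma$. In the first case, every $G_s(\hat\theta)\ge9R\ge7\gamma b$. In the second, the terms with $i=b$ telescope:
$$\sum_sG_s(\hat\theta)\ge12\gamma h-\gamma-4\gamma h\ge7\gamma h.$$
In both cases the average of the $G_s(\hat\theta)$ is at least $7\gamma b$, so $l(\hat\theta)\ge\frac56Lb\gamma^{1+\nu}$. Since $\gamma\ge R/(34T^{3/2})$, the expected gap is at least
$$\frac{bLR^{1+\nu}}{3000\,T^{3(1+\nu)/2}}.$$
The same bound holds for some fixed $c$. Using $\lfloor a\rfloor\ge a/2$ for $a\ge1$ finishes the proof. ∎

A mixture itself satisfies (2), so the classical rate $O(LR^{1+\nu}/T^{(1+3\nu)/2})$ is always available [4]. Together with Theorems 1 and 2, this establishes the first two rows of the table.

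### C. Nonconvex Tasks

Without convexity, divergences can have either sign. Experience still helps, but by a smaller factor. The steps in this subsection are no longer convex programs.

**Theorem 3.** *Let the training losses be bounded below and have $L$-Lipschitz gradients. Let $l$ be a mixture with $l(0)-\inf l\le\Delta$. For every $T\ge1$, a deterministic algorithm using $T+1$ queries finds $\hat\theta$ with*
$$\|\nabla l(\hat\theta)\|^2\le128L\Delta\sqrt H/T^{3/2}.$$

*Proof.* Write $l=l_w$, and set $\rho=2\sqrt{H/T}$ and $\delta=\rho L$. Start at $x=0$ with uniform $u$, and perform $T$ trials, stopping if $\nabla l(x)=0$. In each trial, form
$$M(y)=\langle\nabla l(x),y-x\rangle+D_u(y,x)+\delta\|y-x\|^2.$$
Choose $y$ with $M(y)\le0$ and $\|\nabla M(y)\|\le\delta r$, where $r=\|y-x\|>0$. Since $M$ is smooth and coercive, gradient descent on $M$ from $x$ finds such a point without querying the target. Query $y$ and compute
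$$d=\nabla(l-l_u)(y)-\nabla(l-l_u)(x).$$

If $(D-D_u)(y,x)\le\delta r^2/2$ and $\|d\|\le\delta r$, move to $y$. In this case $l(y)\le l(x)-\delta r^2/2$. Also, $\nabla l(y)=\nabla M(y)-2\delta(y-x)+d$ has norm at most $4\delta r$. The loss therefore falls by at least $\|\nabla l(y)\|^2/(32\delta)$.

Otherwise stay at $x$. According to which test failed, set
$$a_i=\frac{2D_i(y,x)}{Lr^2}\qquad\text{or}\qquad a_i=\frac{\langle\nabla l_i(y)-\nabla l_i(x),d\rangle}{Lr\|d\|}.$$
Then $a\in[-1,1]^N$ and $\langle w-u,a\rangle>\rho$. Multiply each $u_i$ by $e^{\rho a_i}$ and normalize. By Hoeffding's lemma, $\sum_iw_i\ln(w_i/u_i)$ changes by
$$-\rho\langle w,a\rangle+\ln\sum_iu_ie^{\rho a_i}\le-\rho\langle w-u,a\rangle+\rho^2/2\le-\rho^2/2.$$
This nonnegative quantity starts at most at $\ln N$, so at most $T/2$ trials fail. The remaining trials lower the loss by at most $\Delta$ in total. One of them has $\|\nabla l(y)\|^2\le64\delta\Delta/T$. ∎

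**Theorem 4.** *There are absolute constants $c,C>0$ with the following property. Let $L,\Delta>0$, $T\ge2$ and $N\ge T^C$. In a dimension $p\le T^C$, there are $N$ training losses as in Theorem 3 such that every randomized $T$-query algorithm has, on some mixture with $l(0)-\inf l\le\Delta$,*
$$\|\nabla l(\hat\theta)\|^2\ge\frac{cL\Delta}{T\ln^2T}\min\Big\{1,\sqrt{\frac{\ln N}T}\Big\}$$
*with probability at least $1/2$.*

*Proof.* We hide a path in a graph of bounded degree and expand its indicator in a Hadamard basis.

**Step 1: Construction.** Let $d=\lceil C_0\ln T\rceil$, $h=(T+1)d$ and $r=C_1\sqrt h$. The absolute constants are chosen large, first $C_1$ and then $C_0$. Form a graph with a root labeled $0^d$ and $h$ further layers, each a copy of $\{0,1\}^d$. Every node before the last layer has two edges to the next, obtained by deleting its first bit and appending a bit. All degrees are at most $4$.

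Each non-root node carries a coordinate, and the root has the constant value $1$. Fix a smooth nondecreasing $\sigma$ equal to $0$ on $(-\infty,1/2]$ and to $1$ on $[1,\infty)$. Fix a smooth $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. For an edge $e=(v,v')$, put
$$\psi_e(x)=\chi(\|x\|/r)\,\sigma(x_v)\,(2\pi+4\arctan x_{v'}).$$
A uniform string of $h$ bits selects a path from the root, with coordinates $X_0=1,X_1,\dots,X_h$. Let
$$F(x)=\tfrac12\|x\|^2-\sum_{e\in\text{path}}\psi_e(x).$$
Then $F(0)-\inf F\le4\pi h$.

If $\|x\|\ge r$, then $\|\nabla F(x)\|\ge r-O(\sqrt h+h/r)\ge1$. If $\|x\|<r$ and $X_h<1$, take the first $t$ with $X_t<1$. The partial derivative in that coordinate is at most $X_t-4/(1+X_t^2)\le-1$, so again $\|\nabla F(x)\|\ge1$.

**Step 2: Hiding the path.** Call $x$ *$j$-blind* if $\|x\|\ge2r$, or if $X_t\le1/2$ for all $t\ge jd$. At such a point, deleting the path edges beyond layer $jd$ changes neither the value nor the gradient of $F$.

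Simulate the algorithm as in Theorem 2, using these truncations. Point $j$ depends only on the algorithm's randomness and the first $(j-1)d$ bits. Each path node in a layer $t\ge jd$ is uniform and independent of that point. The point therefore fails to be $j$-blind with probability at most $16r^2/2^d\le1/(2T+2)$. Hence $\|\nabla F(\hat\theta)\|\ge1$ with probability at least $1/2$, and the same holds for some fixed path.

**Step 3: Writing the loss as a mixture.** For any signs $s_e$, the function $\Psi_s=\sum_es_e\psi_e$ has compact support and Hessian norm $O(1)$. Indeed, at a point of norm at most $2r$, only $O(r^2)$ edges have $x_v>1/2$. By the degree bound, the sum without $\chi$ has value $O(r^2)$, gradient norm $O(r)$ and Hessian norm $O(1)$. The cutoff has first and second derivatives of size $O(1/r)$ and $O(1/r^2)$, so the product rule gives the claim.

Take a Hadamard matrix whose order $J$ is the smallest power of two that is at least the number of edges, and assign a column to each edge. Then $2J\le T^C$ for a suitable $C$. Put $b=\min\{h,\lfloor\ln N/\ln(2J)\rfloor\}$. Split the layers of edges into $b$ groups of at most $m=\lceil h/b\rceil$ layers.

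The indicator of the path edges in one group has norm at most $\sqrt m$. By Parseval's identity and Cauchy–Schwarz, its coefficients in the basis of rows have $\ell_1$ norm at most $\sqrt m$. After division by $\sqrt m$, it is thus a convex combination of the $2J$ signed rows restricted to that group.

Choosing one signed row per group gives at most $(2J)^b\le N$ sign vectors $s$. Taking products of the weights across groups shows that $F/\sqrt m$ is a mixture of the corresponding losses $\|x\|^2/(2\sqrt m)-\Psi_s(x)$. These losses do not depend on the path, are bounded below, and have $O(1)$-Lipschitz gradients.

The mixture has initial gap at most $4\pi h/\sqrt m$. On the event of Step 2, its squared gradient norm at the output is at least $1/m$. Rescaling values and arguments to the prescribed $L$ and $\Delta$ gives the bound $\Omega(L\Delta/(h\sqrt m))$. The theorem follows from $h=O(T\ln T)$ and $m=O(\max\{1,T\ln^2T/\ln N\})$. ∎

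Gradient descent attains $O(L\Delta/T)$, so Theorems 3 and 4 establish the last row of the table.

## VI. Conclusion

On mixtures of sufficiently many training tasks, we have determined the query advantage of a learned optimizer up to logarithms of $T$. The classical rate improves by the factor $\log N/T$ for smooth or Hölder smooth convex losses, and by its square root for smooth nonconvex losses. In the convex case, updates defined by convex programs, as proposed in [1], attain this limit.

The guarantees concern queries to the new task, so they matter most when those queries are expensive compared with computation on past tasks. The optimal rates for $N$ below the polynomial thresholds, for nondifferentiable losses, and for noisy gradients remain open.
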